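# Localized uniform convergence bounds through empirical Shtarkov sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove sample-dependent uniform convergence bounds for arbitrary bounded function families. In these bounds each function is charged for its own empirical variance and for a complexity localized at that variance. The tool is a Shtarkov sum computed from the centralized sample. We show that it can play the role of the cardinality in a union bound, although it depends on the same data. The bounds keep the leading constants of the empirical-centralization bound of Cousins and Riondato. For the supremum deviation, they remove its term of order $m^{-3/4}$ and allow Rademacher complexity to be exchanged for a logarithmic count after the sample is seen. They are asymptotically exact in settings where the earlier bound loses a factor $\sqrt5$.

## 1 Introduction

Let $\mathcal F$ be a family of bounded real functions on $\mathcal X$, and let $\boldsymbol x=(x_1,\dots,x_m)$, $m\ge2$, be independent draws from a distribution $\mathcal D$. We take $\mathcal F$ countable; pointwise separable families reduce to this case. Writing $\hat{\mathbb E}_{\boldsymbol x}$ for the sample mean, the *deviation* of $f$ and the *Supremum Deviation (SD)* are

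$$\Delta(f)\doteq\hat{\mathbb E}_{\boldsymbol x}[f]-\mathbb E_{\mathcal D}[f],\qquad \mathsf{SD}\doteq\sup_{f\in\mathcal F}|\Delta(f)|.$$

We want to bound them using only the sample and the widest range $r\doteq\sup_f(\sup f-\inf f)\in(0,\infty)$. Let $\hat{\mathsf V}(f)\doteq\hat{\mathbb E}_{\boldsymbol x}[(f-\hat{\mathbb E}_{\boldsymbol x}[f])^2]$. The *wimpy variance* is $\mathsf W\doteq\sup_f\mathrm{Var}_{\mathcal D}(f)$, and its empirical version is $\widehat{\mathsf W}\doteq\sup_f\hat{\mathsf V}(f)$. With independent uniform signs $\sigma_i$, put

$$\hat{\mathsf R}\doteq\mathbb E_{\boldsymbol\sigma}\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\sigma_i\big(f(x_i)-\hat{\mathbb E}_{\boldsymbol x}[f]\big)\Big|,\qquad \mathsf b(m)\doteq\mathbb E_{\boldsymbol\sigma}\Big|\frac1m\sum_{i=1}^m\sigma_i\Big|=\Theta(m^{-1/2}).$$

Thus $\hat{\mathsf R}$ is the empirical Rademacher average of the empirically centralized family. Throughout, $\eta\in(0,1)$ and $\ell\doteq\ln(3/\eta)$. For $m\ge4$, Cousins and Riondato [7, Thm. 4] give an explicit statistic $\mathsf B_{\rm CR}$ such that, with probability at least $1-\eta$,

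$$\mathsf{SD}\le\mathsf B_{\rm CR},\qquad\text{where always}\qquad \mathsf B_{\rm CR}\ \ge\ \frac{2\hat{\mathsf R}}{1-2\mathsf b(m)}+\sqrt{\frac{2\widehat{\mathsf W}\ell}{m}}+\sqrt{\frac{8r(\hat{\mathsf R}+r\mathsf b(m))\ell}{m}}. \tag{1}$$

This bound has three limitations.

1. Every function pays for the largest variance and for the complexity of the whole family. Combining centralization with localization is left as future work in [7].
2. The complexity is added to the confidence term. A union bound puts the two under one square root, and can therefore be better at first order.
3. The last term in (1) is at least of order $m^{-3/4}$, even for a single function.

Earlier work treats these issues separately. Resampling bounds [1, 12] also use centered weights. Maillard and Saumard [12] prove concentration for general exchangeable weights, with fluctuations of order $\sqrt{r\,\mathbb E[\hat{\mathsf R}]\ell/m}$ in the present setting. Combined with Bousquet's inequality [6], this again gives a global additive bound.

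Local Rademacher bounds [3, 9] adapt to the variance, at the price of large leading constants. Uniform empirical Bernstein and relative deviation inequalities [13, 17] adapt to each function, but rely on worst-case covering numbers or VC-type assumptions. The empirical VC entropy [4] is sample-dependent, but it concerns binary families.

Closest in spirit are Grünwald and Mehta [8], who use a Shtarkov integral to unify Rademacher and counting complexities. Their integral is taken under the unknown distribution, so it cannot be evaluated on the sample.

**Contributions.** We define a Shtarkov sum that is empirical, centralized and localized (Sect. 2). We bound it by any combination of a count and an offset Rademacher average (Lemma 1). We then show that it normalizes a supremum of likelihood ratios, with no concentration correction (Thm. 1). This gives a uniform empirical Bernstein inequality (Thm. 2) and our main result (Thm. 3), which addresses all three limitations. Lemma 2 shows that the leading terms are sharp. The proofs are in Appendix A.

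## 2 Empirical Shtarkov sums

We centralize by taking differences within pairs. Let $n\doteq\lfloor m/2\rfloor$ and $M\doteq2n$. For a permutation $\pi$ of the sample, let

$$d_j(f)\doteq f(x_{\pi(2j-1)})-f(x_{\pi(2j)}),\qquad j=1,\dots,n.$$

We write $\mathbb E_\pi$ for the average over all permutations, and $\mathcal F_\pm\doteq\mathcal F\cup(-\mathcal F)\cup\{0\}$.

**Definition 1.** For a *scale* $\tau>3r$ and a *localization strength* $a\in[0,1/(5r)]$, the *empirical Shtarkov sum* and the *empirical Shtarkov complexity* are

$$\mathsf S_\pi\doteq\mathbb E_{\boldsymbol\sigma}\sup_{f\in\mathcal F_\pm}\prod_{j=1}^n\Big(1+\frac{2\sigma_jd_j(f)}{\tau}-\frac{a\,d_j(f)^2}{\tau+14r}\Big),\qquad \mathsf K_{\tau,a}\doteq\mathbb E_\pi\ln\mathsf S_\pi\ \ge0.$$

For $a=0$, each product is a probability density for the signs, and $\mathsf S_\pi$ is the normalizing sum of Shtarkov [19] for this model. It measures how many functions can be told apart from noisy signs. For $a>0$, functions of large empirical variance are discounted.

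**Size** A *quantizer* is a map $g$ from $\mathcal F_\pm$ to real functions whose image has finite size $|g|$. Define

$$\mathsf A_a(g)\doteq\mathbb E_\pi\mathbb E_{\boldsymbol\sigma}\sup_{f\in\mathcal F_\pm}\frac1M\sum_{j=1}^n\Big(\sigma_jd_j\big(f-g(f)\big)-\frac a2d_j(f)^2\Big),\qquad \mathsf A\doteq\mathsf A_0(0).$$

Here $0$ is the trivial quantizer, with $|0|=1$. The quantity $\mathsf A_a(g)$ is nonnegative and nonincreasing in $a$. Up to normalization, $\mathsf A$ is the averaged maximal discrepancy, or permutational Rademacher complexity [2, 20]. The quantity $\mathsf A_a(0)$ is a centralized version of the offset complexity of [11].

**Lemma 1.** *For every sample and every quantizer $g$,*

$$\mathsf K_{\tau,a}\le\ln|g|+\frac{2M\,\mathsf A_{a'}(g)}{\tau-3r},\qquad a'\doteq\frac{a\,\tau(\tau-3r)}{(\tau+14r)(\tau+3r)}.$$

*Moreover, $\mathsf A\le\hat{\mathsf R}/(1-\mathsf b(m))$.*

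Splitting a Shtarkov sum into cells goes back to [16], and [8] bounds the cells by Rademacher averages up to constants. The case $g=0$, $a=0$ of Lemma 1 is a discrete analogue of McMullen's inequality [14], whose link with Shtarkov sums is developed in [15].

**Normalization** Let $h_f\doteq f-\mathbb E_{\mathcal D}[f]$ and $\varphi(y)\doteq(1-3ar)y-ay^2$, and define

$$\mathsf T_\pi\doteq\sup_{f\in\mathcal F_\pm}\prod_{j=1}^n\Big(1+\frac{\varphi(h_f(x_{\pi(2j-1)}))+\varphi(h_f(x_{\pi(2j)}))}{\tau+4r}\Big).$$

Each product has expectation at most one, as in confidence intervals built by betting [22]. A union bound would divide $\mathsf T_\pi$ by $|\mathcal F_\pm|$. The next result shows that the smaller, random quantity $\mathsf S_\pi$ is enough.

**Theorem 1.** *For all fixed $\tau$, $a$ and $\pi$, we have $\mathbb E_{\boldsymbol x}[\mathsf T_\pi/\mathsf S_\pi]\le1$.*

The proof reveals the pairs one at a time. At each step the denominator is evaluated at the scale $\tau$ on the revealed pairs and at the scale $\tau+4r$ on the others. This shift pays for the dependence between numerator and denominator.

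## 3 Uniform convergence bounds

**Fixed parameters** Taking logarithms in Thm. 1 gives an empirical Bernstein inequality that holds over the whole family.

**Theorem 2.** *Fix $\tau>3r$ and $a\in[0,1/(5r)]$. With probability at least $1-\eta$, every $f\in\mathcal F$ satisfies*

$$(1-4ar)\,|\Delta(f)|\le\Big(a+\frac1{2\tau}\Big)\hat{\mathsf V}(f)+\frac{(\tau+5r)\big(\mathsf K_{\tau,a}+\ln\frac1\eta\big)}{M}.$$

**Tuned bounds** In our main result no parameter has to be fixed in advance. In particular, the quantizer may depend on the sample.

**Theorem 3.** *Each of the following statements holds with probability at least $1-\eta$.*

*(a) For every $f\in\mathcal F$, every $a\in[0,1/(10r)]$ and every quantizer $g$,*

$$(1-8ar)\,|\Delta(f)|\le\Lambda+\sqrt{\frac{2(\hat{\mathsf V}(f)+44r\Lambda)L}{M}}+\frac{31rL}{M}, \tag{2}$$

*where $\Lambda\doteq2\mathsf A_a(g)+a\hat{\mathsf V}(f)$ and $L\doteq\ln(|g|m^2/\eta)$.*

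*(b) For every quantizer $g$,*

$$\mathsf{SD}\le2\mathsf A_0(g)+\sqrt{\frac{2(\widehat{\mathsf W}+32r\mathsf A)(\ell+j_g)}{M}}+\frac{21r(\ell+j_g)}{M}, \tag{3}$$

*where $j_g$ is the least integer $j\ge0$ with $e^j\ge|g|(1+j)^2$. Thus $j_0=0$, and $j_g=(1+o(1))\ln|g|$ as $|g|\to\infty$.*

The simplest choice, $g=0$ in (3), already improves on (1). By Lemma 1 it gives

$$\mathsf{SD}\le\frac{2\hat{\mathsf R}}{1-\mathsf b(m)}+O\Bigg(\sqrt{\frac{(\widehat{\mathsf W}+r\hat{\mathsf R})\ell}{m}}+\frac{r\ell}{m}\Bigg),$$

with no $r^2/\sqrt m$ under the root. Suppose that $r$ and $\eta$ are fixed, $\hat{\mathsf R}=O(m^{-1/2})$, and $\widehat{\mathsf W}$ is bounded away from zero. Then (3) is at most

$$2\hat{\mathsf R}+\sqrt{2\widehat{\mathsf W}\ell/m}+O(1/m),$$

whereas $\mathsf B_{\rm CR}$ exceeds the first two terms by $\Omega(m^{-3/4})$.

Part (a) is the localized statement. At the cost of $2\ln m$ in the logarithm, it replaces $\widehat{\mathsf W}$ by $\hat{\mathsf V}(f)$. It also replaces $2\mathsf A$ by $\Lambda$, which equals $2\mathsf A$ at $a=0$, $g=0$ and can be tuned separately for each function.

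The lower-order numerical constants are not optimized. We do not claim that (2) or (3) is numerically smaller than $\mathsf B_{\rm CR}$ on every sample.

**Optimality** Nontrivial quantizers give gains at first order. Let $\mathsf B(g)$ be the right side of (3), and let $Q$ be the $(1-\eta)$-quantile of the SD.

**Lemma 2.**

1. *The coefficient $2$ of $\mathsf A_0(g)$ in (3) cannot be decreased.*
2. *Let $\mathcal F$ be the $N$ coordinates of a uniform point of $\{-1,1\}^N$. Suppose $N\to\infty$, $\eta\le1/2$ and $\ln(N/\eta)=o(m)$. Then both $Q$ and $\mathsf B(\mathrm{id})$ are asymptotic to $\sqrt{2\ln(N/\eta)/m}$, the latter in probability. For $\eta=N^{-1/4}$, we have $\mathsf B_{\rm CR}\ge(\sqrt5-o_P(1))Q$.*
3. *Let $\mathcal F$ be $\mathcal D$-Donsker and $\varepsilon>0$, and put $q_\eta\doteq\sqrt{2\mathsf W\ln(1/\eta)}$. There is a quantizer $g$ such that, for all sufficiently small $\eta$,*
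$$\limsup_m\sqrt m\,\mathbb E[\mathsf B(g)]\le q_\eta+\varepsilon,\qquad\liminf_m\sqrt m\,Q\ge q_\eta-\varepsilon.$$
*In contrast, $\liminf_m\sqrt m\,\mathbb E[\mathsf B_{\rm CR}]\ge q_\eta+\sqrt{2\mathsf W}$.*

## 4 Analytical evaluation

**Families with few behaviors on the sample** Suppose that $\mathcal F$ has $N(\boldsymbol x)$ distinct restrictions to the observed sample. Let $g$ select one function for each restriction, so that $\mathsf A_0(g)=0$. With $a=0$, (2) gives, for all $f$,

$$|\Delta(f)|\le\sqrt{\frac{2\hat{\mathsf V}(f)L}{M}}+\frac{31rL}{M},\qquad L=\ln\frac{(2N(\boldsymbol x)+1)m^2}{\eta}.$$

One may instead take $N(\boldsymbol x)$ to be the sup-norm covering number on $\boldsymbol x$ at radius $r/m$. Then $\mathsf A_0(g)\le r/m$, and only the constant $31$ changes. The uniform bound of Maurer and Pontil [13, Thm. 6] has no factor $m^2$ in the logarithm. However, it has $18$ in place of our $2$ under the root, and it uses the worst covering number over all samples of size $2m$.

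**Linear families** Consider the functions $x\mapsto w\cdot x$ with $\|w\|_2\le1$ on a domain of diameter $r$, one of the families studied in [7]. Let $\hat\Sigma$ be the unbiased sample covariance. For $\mu>0$, let $d_\mu\doteq\mathrm{tr}\,\hat\Sigma(\hat\Sigma+\mu I)^{-1}$.

**Corollary 1.** *Let $L=\ln(m^2/\eta)$. With probability at least $1-\eta$, for all $\|w\|_2\le1$ and all $\mu>0$,*

$$|\Delta(w)|\le\sqrt{\frac{\hat{\mathsf V}(w)+\mu}{M}}\Big(2\sqrt{d_\mu}+\sqrt{2L}\Big)+O\Big(\frac{r(d_\mu+L)}{m}\Big),$$

*with a universal implied constant.*

The bound (1) assigns the same radius to every direction. Here the radius follows the empirical variance in the direction $w$ and the empirical effective dimension.

## 5 Conclusions

Centralization and localization can be combined in one sample-dependent inequality without increasing the leading constants. The empirical Shtarkov sum behind it is controlled by counts, by Rademacher averages and by offset averages, and the choice among them can be made after seeing the data. The best lower-order constants, and efficient computation of $\mathsf K_{\tau,a}$ for structured families, remain open.

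## References

[1] S. Arlot, G. Blanchard, E. Roquain. Some nonasymptotic results on resampling in high dimension, I. *Ann. Statist.*, 2010.

[2] P. Bartlett, S. Boucheron, G. Lugosi. Model selection and error estimation. *Mach. Learn.*, 2002.

[3] P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 2005.

[4] S. Boucheron, G. Lugosi, P. Massart. A sharp concentration inequality with applications. *Random Struct. Algorithms*, 2000.

[5] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[6] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.

[7] C. Cousins, M. Riondato. Sharp uniform convergence bounds through empirical centralization. *NeurIPS*, 2020.

[8] P. Grünwald, N. Mehta. A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. *ALT*, 2019.

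[9] V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.*, 2006.

[10] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[12] G. Maillard, A. Saumard. Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415, 2026.

[13] A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

[14] P. McMullen. Inequalities between intrinsic volumes. *Monatsh. Math.*, 1991.

[15] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

[16] M. Opper, D. Haussler. Worst case prediction over sequences under log loss. In *The Mathematics of Information Coding, Extraction and Distribution*, 1999.

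[17] F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

[18] A. Rakhlin, K. Sridharan. Sequential probability assignment with binary alphabets and large classes of experts. Preprint, 2015.

[19] Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 1987.

[20] I. Tolstikhin, N. Zhivotovskiy, G. Blanchard. Permutational Rademacher complexity. *ALT*, 2015.

[21] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[22] I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 2024.

## A Proofs

We use the notation

$$\theta=\frac2\tau,\qquad\gamma=\frac a{\tau+14r},\qquad\lambda=\frac1{\tau+4r},$$

$$\mathsf e(y)=1+\theta y-\gamma y^2,\qquad \mathsf c(y)=1+2\lambda y-\lambda ay^2.$$

Note that $\lambda r\le1/7$ and $\gamma r^2\le1/85$. On $[-r,r]$, both $\mathsf e$ and $\mathsf c$ are positive, $\mathsf c$ is strictly increasing, and $0\le\varphi'\le1$.

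In Lemma 1 and Thm. 1 we may assume that $\mathcal F$ is finite. The countable case follows by bounded convergence along increasing finite subfamilies, since $\mathsf S_\pi\ge1$.

### Proof of Lemma 1

Fix $\boldsymbol x$ and $\pi$, and partition $\mathcal F_\pm$ into the $|g|$ cells on which $g$ is constant. For a cell $C$, let

$$p(\boldsymbol\sigma)=\max_{f\in C}\prod_j\mathsf e(\sigma_jd_j(f)),$$

with maximizer $f_{\boldsymbol\sigma}$, and let $S_C=\mathbb E_{\boldsymbol\sigma}p(\boldsymbol\sigma)$. Then $\mathsf S_\pi\le\sum_CS_C$.

Let $\nu$ be the law $2^{-n}p(\boldsymbol\sigma)/S_C$, and let $\mu_j=\mathbb E_\nu[\sigma_j\mid\sigma_1,\dots,\sigma_{j-1}]$. By the chain rule, $p(\boldsymbol\sigma)=S_C\prod_j(1+\sigma_j\mu_j)$.

Put $\epsilon=3r/\tau<1$. Since $|\theta y|/(1-\gamma y^2)\le\epsilon$ on $[-r,r]$, flipping one sign changes $p$ by a factor of at most $(1+\epsilon)/(1-\epsilon)$. Hence $|\mu_j|\le\epsilon$. Under $\nu$, the variables $\xi_j=\sigma_j/(1+\sigma_j\mu_j)$ are therefore martingale differences bounded by $1/(1-\epsilon)$.

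Linearizing the logarithm, as in [18], we get for every $\boldsymbol\sigma$

$$\ln S_C=\sum_j\ln\frac{\mathsf e(\sigma_jd_j(f_{\boldsymbol\sigma}))}{1+\sigma_j\mu_j}\le\sum_j\Big(\xi_j\big(\theta d_j(f_{\boldsymbol\sigma})-\mu_j\big)-\frac{\gamma d_j(f_{\boldsymbol\sigma})^2}{1+\epsilon}\Big).$$

The terms $\xi_j\mu_j$ have mean zero under $\nu$. So do the terms $\xi_jd_j(g(f_{\boldsymbol\sigma}))$, because $g$ is constant on $C$. Therefore

$$\ln S_C\le\mathbb E_\nu\max_{f\in\mathcal F_\pm}\sum_j\Big(\theta\xi_jd_j(f-g(f))-\frac{\gamma d_j(f)^2}{1+\epsilon}\Big).$$

Given $\boldsymbol\sigma$, draw independent signs $\sigma'_j$ with means $(1-\epsilon)\xi_j$. Each $\sigma'_j$ has mean zero given $(\sigma_i,\sigma'_i)_{i<j}$, so $\boldsymbol\sigma'$ is uniform. By Jensen's inequality, replacing $\xi_j$ with $\sigma'_j/(1-\epsilon)$ can only increase the right side. Now

$$\frac\theta{1-\epsilon}=\frac2{\tau-3r},\qquad\frac\gamma{1+\epsilon}=\frac{a'}{\tau-3r}.$$

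Summing $S_C$ over the cells, taking logarithms and averaging over $\pi$ proves the first claim.

For the second claim, take independent standard normals $U_1,\dots,U_m$ and let $\sigma_i=\operatorname{sign}U_i$. Set $v_i=1$ at the $n$ largest, $v_i=-1$ at the $n$ smallest, and $v_i=0$ at the remaining index if $m$ is odd. Since $\sum_iv_i=0$,

$$M\mathsf A=\mathbb E\sup_{f\in\mathcal F}\Big|\sum_iv_i\big(f(x_i)-\hat{\mathbb E}_{\boldsymbol x}[f]\big)\Big|.$$

Counting signs gives $\sum_iv_i\sigma_i=m-|\sum_i\sigma_i|$. By exchangeability and symmetry, it follows that $\mathbb E[\boldsymbol\sigma\mid\boldsymbol v]=\frac{m(1-\mathsf b(m))}M\boldsymbol v$. Jensen's inequality yields $(1-\mathsf b(m))\mathsf A\le\hat{\mathsf R}$. ∎

### Proof of Theorem 1

For a pair $z=(x,x')$, write

$$d_f(z)=f(x)-f(x'),\qquad\zeta_f(z)=1+\lambda\varphi(h_f(x))+\lambda\varphi(h_f(x')).$$

Given positive weights $(G_f)_{f\in\mathcal F_\pm}$, let $\Psi(v)=\max_fG_fv_f$ and $G^*=\max_fG_f$. The map $\Psi$ is convex. Scalar functions act on vectors coordinatewise. We need two one-step inequalities.

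**Lemma 3.** *For $z\sim\mathcal D^2$ and an independent uniform sign $\sigma$, we have $\mathbb E\Psi(\zeta(z))\le\mathbb E\Psi(\mathsf c(\sigma d(z)))$.*

*Proof.* We begin with a weighted variant of the contraction argument [10]. Let

$$\kappa=\lambda\Big(a+\frac2{3r}\Big),\qquad t_\pm(y)=1-\lambda ay^2\pm\kappa y^2.$$

We claim that, for each $z$,

$$\Psi(t_+(d))+\Psi(t_-(d))\le\Psi(\mathsf c(d))+\Psi(\mathsf c(-d)). \tag{4}$$

Let $y_1,y_2$ be the values of $d_f$ at the two maximizers on the left, and set

$$\alpha=\frac{\kappa(y_1+y_2)}{2\lambda(1+\lambda ay_1y_2)},\qquad\beta=\frac{-\kappa y_1y_2}{1+\lambda ay_1y_2}.$$

If $y_1y_2\ge0$, then

$$|\alpha|+|\beta|\le(ar+\tfrac23)(1+\lambda r)\le\tfrac{13}{15}\cdot\tfrac87<1.$$

Otherwise $|y_1+y_2|\le r$, and $|\alpha|+|\beta|\le\frac{13}{15}\cdot\frac9{14}\cdot\frac{35}{34}<1$. So $p_\pm=(1+\beta\pm\alpha)/2$ lie in $[0,1]$.

For $y\in\{y_1,y_2\}$ we have $\kappa y^2=2\lambda\alpha y+\beta(1-\lambda ay^2)$. Hence, at these two points,

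$$t_+(y)=p_+\mathsf c(y)+p_-\mathsf c(-y),\qquad t_-(y)=(1-p_+)\mathsf c(y)+(1-p_-)\mathsf c(-y).$$

Multiply each identity by the weight of the corresponding maximizer and add. This gives (4).

Call a random vector $Y$ *dominated* if $\mathbb E\Psi(Y)\le\mathbb E\Psi(\mathsf c(\sigma d))$. Convex combinations of dominated vectors are dominated. Write $h=(h_f(x))_f$ and $V=(\mathrm{Var}_{\mathcal D}f)_f$. Since $d$ and $\sigma d$ have the same law, Jensen's inequality shows that

$$Y_1=\mathbb E[\mathsf c(d)\mid x]=1+2\lambda h-\lambda a(h^2+V)$$

is dominated. By Jensen's inequality and (4), so is

$$Y_2=\tfrac12\mathbb E[t_-(d)\mid x]+\tfrac12\mathbb E[t_+(d)]=1-\tfrac{\kappa+\lambda a}2h^2+\tfrac{\kappa-3\lambda a}2V.$$

Since $3ar(\kappa-\lambda a)=2\lambda a$, the unknown variances cancel in the combination

$$(1-3ar)Y_1+3arY_2=1+2\lambda\varphi(h).$$

Averaging this vector with its counterpart at $x'$ gives $\zeta(z)$. ∎

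**Lemma 4.** *Let $\omega_-=\lambda\tau$ and $\omega_+=\lambda(\tau+7r)$. Fix $z$, and let $U=\mathbb E_\sigma\Psi(\mathsf e(\sigma d))-G^*$. Then*

$$-\gamma r^2G^*\le U\le\theta rG^*,\qquad \mathbb E_\sigma\Psi(\mathsf c(\sigma d))-G^*\le\min(\omega_-U,\omega_+U).$$

*Proof.* Let $f_0$ attain $G^*$, and let $y_0=|d_{f_0}|$. Evaluating at $f_0$ gives $U\ge-\gamma G^*y_0^2$. The upper bound on $U$ follows from $\mathsf e\le1+\theta r$. Next, we have the identity

$$\mathsf c(y)=1-\omega_-+\omega_-\mathsf e(y)-2\gamma(\omega_+-\omega_-)y^2. \tag{5}$$

Dropping the last term gives the bound $\omega_-U$.

For the other bound, choose $\sigma_0$ with $\sigma_0d_{f_0}=y_0$. Let $f_1$ attain $\Psi(\mathsf c(\sigma_0d))$, and put $y_1=\sigma_0d_{f_1}$. Then $G_{f_1}\mathsf c(y_1)\ge G^*\mathsf c(y_0)$, so $y_1\ge y_0$ because $\mathsf c$ is increasing. As $y^2/\mathsf c(y)$ increases on $[0,r]$, we get $G_{f_1}y_1^2\ge G^*y_0^2$. Keeping the last term of (5) for the sign $\sigma_0$ gives

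$$\mathbb E_\sigma\Psi(\mathsf c(\sigma d))-G^*\le\omega_-U-(\omega_+-\omega_-)\gamma G^*y_0^2\le\omega_+U.\qquad∎$$

We now prove the theorem. Let $z_1,\dots,z_n$ be the independent pairs determined by $\pi$. Define $T_k=\mathbb E[\mathsf T_\pi\mid z_1,\dots,z_k]$ and

$$S_k=\mathbb E\Big[\max_f\prod_{j\le k}\mathsf e(\sigma_jd_f(z_j))\prod_{j>k}\mathsf c(\sigma_jd_f(z_j))\ \Big|\ z_1,\dots,z_k\Big].$$

Then $T_n/S_n=\mathsf T_\pi/\mathsf S_\pi$. Applying Lemma 3 to one pair at a time, with the other factors as weights, gives $T_0\le S_0$. It remains to show that $T_k/S_k$ is a supermartingale. Fix $z_1,\dots,z_{k-1}$.

*The numerator.* Each $\zeta_f$ has range at most $2\lambda r$ and supremum at least $1$. Thus $\zeta_f(z)\ge\rho\,\zeta_f(z')$ for all $z,z'$, where $\rho=1-2\lambda r=\lambda(\tau+2r)$. Hence $q=T_k/T_{k-1}$, as a function of $z_k$, lies in $[\rho,1/\rho]$. It has mean one.

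*The denominator.* Let $G_f$ be the product of all factors in $S_k$ except the $k$-th. Let $\Phi$ be the expectation of $G^*$ over the signs and the later pairs, and put $u=S_k/\Phi-1$. Averaging Lemma 4 gives $-\gamma r^2\le u\le\theta r$ and

$$S_{k-1}/\Phi-1\le\mathbb E_{z_k}\min(\omega_-u,\omega_+u). \tag{6}$$

*The ratio.* We claim that $\omega_-\le q/(1+u)\le\omega_+$. The lower bound holds because $\rho/(1+\theta r)=\omega_-$. The upper bound follows from $1/(\rho(1-\gamma r^2))\le\omega_+$, which holds because

$$\frac{(\tau+4r)^2}{\tau+2r}=\tau+6r+\frac{4r^2}{\tau+2r}\le\tau+\frac{34}5r\le(\tau+7r)(1-\gamma r^2).$$

Therefore $qu/(1+u)\ge\min(\omega_-u,\omega_+u)$. By (6),

$$\mathbb E_{z_k}\frac q{1+u}=1-\mathbb E_{z_k}\frac{qu}{1+u}\le2-\frac{S_{k-1}}\Phi\le\frac\Phi{S_{k-1}}.$$

Multiplying by $T_{k-1}/\Phi$ gives $\mathbb E_{z_k}[T_k/S_k]\le T_{k-1}/S_{k-1}$. ∎

### Proof of Theorem 2

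By Jensen's inequality and Thm. 1, $\exp(\mathbb E_\pi\ln(\mathsf T_\pi/\mathsf S_\pi))$ has expectation at most one. By Markov's inequality, with probability at least $1-\eta$,

$$\mathbb E_\pi\ln\mathsf T_\pi\le\mathsf K_{\tau,a}+\ln\tfrac1\eta. \tag{7}$$

Take $f\in\mathcal F_\pm$ with $\Delta(f)\ge0$, and let $s=\hat{\mathbb E}_{\boldsymbol x}[\varphi(h_f)]$. Since $\Delta(f)\le r$,

$$r\ge s=(1-3ar)\Delta(f)-a\big(\hat{\mathsf V}(f)+\Delta(f)^2\big)\ge(1-4ar)\Delta(f)-a\hat{\mathsf V}(f).$$

If $s\le0$, the claim follows at once, so assume $s>0$.

On a uniformly random pair of distinct sample indices, $\zeta_f=1+2\lambda s+\lambda Y$ with $\mathbb EY=0$ and $|Y|\le2r$. Also $\mathbb EY^2\le2\hat{\mathsf V}(f)$, because $\varphi$ is $1$-Lipschitz and draws without replacement are negatively correlated.

We use two elementary bounds:

- $\ln(1+y)\ge y-y^2/(2(1-2\lambda r))$ for $y\ge-2\lambda r$, applied at $y=\lambda Y/(1+2\lambda s)$;
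- $\ln(1+y)\ge2y/(2+y)$ for $y\ge0$, applied at $y=2\lambda s$.

They give

$$\frac1n\mathbb E_\pi\ln\mathsf T_\pi\ge\ln(1+2\lambda s)-\frac{\lambda^2\hat{\mathsf V}(f)}{1-2\lambda r}\ge\frac{2s}{\tau+5r}-\frac{\hat{\mathsf V}(f)}{(\tau+2r)(\tau+4r)}.$$

Combine this with (7) and with $\tau(\tau+5r)\le(\tau+2r)(\tau+4r)$. ∎

### Proof of Theorem 3(a)

Consider the $m^2$ pairs $(\bar a,u)$ with

$$\bar a\in\Big\{\frac i{10rm}:1\le i\le m\Big\},\qquad u\in\{(21+k)r:1\le k\le m\}.$$

For each pair, apply Thm. 2 at confidence $\eta/m^2$, with scale $\tau=u+3r$ and strength $\bar a(1+22r/u)\le2\bar a$. Since $\tau\ge25r$, we have $(\tau+14r)(\tau+3r)/\tau\le u+22r$. So $a'\ge\bar a$ in Lemma 1.

Let $\bar\Lambda=2\mathsf A_{\bar a}(g)+\bar a\hat{\mathsf V}(f)$. With probability at least $1-\eta$, for all $f$, all $g$ and all grid pairs,

$$(1-8\bar ar)|\Delta(f)|\le\bar\Lambda+\frac{\hat{\mathsf V}(f)+44r\bar\Lambda}{2u}+\frac{(u+8r)L}M. \tag{8}$$

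Now take any $f,a,g$. We may assume that the right side of (2) is below $r$, since $|\Delta(f)|\le r$. As $L\ge1$, this gives

$$u_0\doteq\sqrt{(\hat{\mathsf V}(f)+44r\Lambda)M/(2L)}<mr.$$

Choose grid values $u\in[u_0,u_0+22r]$ and $\bar a\in[a,a+1/(10rm)]$. Since $\hat{\mathsf V}(f)\le r^2/4$, we have $\bar\Lambda\le\Lambda+r/(40m)$. The right side of (8) is then at most

$$\Lambda+\frac{2u_0L}M+\frac{30rL}M+\frac r{20m}.$$

Replacing $\bar a$ by $a$ on the left costs at most $4r/(5m)$. These two rounding errors total less than $rL/M$, which proves (2). ∎

### Proof of Theorem 3(b)

Concentration is needed only to locate a good scale. Let $\hat s=(\widehat{\mathsf W}+32r\mathsf A)^{1/2}$ and $s_*=(\mathbb E\hat s^2)^{1/2}$.

**Lemma 5.** *For $t>0$, with probability at least $1-4e^{-t}$,*

$$s_*-r\sqrt{66t/M}\le\hat s\le s_*+r\sqrt{17t/M}.$$

*Proof.* We use the following result [13, Thm. 7]. Let $Z$ be a function of independent variables, and let $Z_i$ not depend on the $i$-th one. Suppose that $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)^2\le cZ$, with $c\ge1$. Then

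$$\Pr(Z<\mathbb EZ-y)\le e^{-y^2/(2c\mathbb EZ)},\qquad\Pr(Z>\mathbb EZ+y)\le e^{-y^2/(2c\mathbb EZ+cy)}.$$

Let $c=m/(m-1)$. Deleting $x_i$ lowers the centered sum of squares of $f$ by $c(f(x_i)-\hat{\mathbb E}_{\boldsymbol x}[f])^2\le r^2/c$. Hence $Z=cm\widehat{\mathsf W}/r^2$ satisfies $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le cZ$, as observed in [7]. Except with probability $2e^{-t}$, it follows that

$$-r\sqrt{2t/m}\le\widehat{\mathsf W}^{1/2}-(\mathbb E\widehat{\mathsf W})^{1/2}\le r\sqrt{t/m}.$$

Next, $Z_\pi=\mathbb E_{\boldsymbol\sigma}\sup_f|\sum_j\sigma_jd_j(f)|/r$ is a conditional Rademacher average of independent pairs, with entries in $[-1,1]$. It is self-bounding, so for all real $y$ [5, Sect. 3.3 and Thm. 6.12],

$$\ln\mathbb Ee^{y(Z_\pi-\mathbb EZ_\pi)}\le(e^y-y-1)\,\mathbb EZ_\pi.$$

The $Z_\pi$ have a common law, so by Jensen's inequality the same bound holds for $Z=\mathbb E_\pi Z_\pi=M\mathsf A/r$. Except with probability $2e^{-t}$, we thus have $-\sqrt{2t\mathbb EZ}\le Z-\mathbb EZ\le\sqrt{2t\mathbb EZ}+t/3$. This implies

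$$-r\sqrt{64t/M}\le(32r\mathsf A)^{1/2}-(32r\,\mathbb E\mathsf A)^{1/2}\le r\sqrt{16t/M}.$$

The triangle inequality in $\mathbb R^2$ completes the proof. ∎

For each integer $j\ge0$, define

$$u_j=\Big(s_*+r\sqrt{34\ell/M}\Big)\sqrt{\frac M{2(\ell+j)}},\qquad\hat u_j=\hat s\sqrt{\frac M{2(\ell+j)}}.$$

The numbers $u_j$ are positive and deterministic. Apply Thm. 2 with $a=0$, $\tau=u_j+3r$ and confidence $\eta/(3(1+j)^2)$. Apply Lemma 5 with $t=2\ell$. The total failure probability is at most $(\pi^2/18+4/9)\eta<\eta$. On the remaining event, for all $j$,

$$\hat u_j\le u_j\le\hat u_j+(\sqrt{17}+\sqrt{66})r\le\hat u_j+13r.$$

Take $g$ with $\mathsf A_0(g)\le\mathsf A$, and let $j=j_g$, so that $\ln|g|+2\ln(1+j)\le j$. By Thm. 2 and Lemma 1,

$$\mathsf{SD}\le2\mathsf A_0(g)+\frac{\hat s^2}{2u_j}+\frac{(u_j+8r)(\ell+j)}M\le2\mathsf A_0(g)+\hat s\sqrt{\frac{2(\ell+j)}M}+\frac{21r(\ell+j)}M.$$

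If instead $\mathsf A_0(g)>\mathsf A$, then (3) for $g$ follows from (3) for the trivial quantizer. ∎

### Proof of Lemma 2

*Part 1.* Let $\mathcal D$ be uniform on $[0,1]$, and let $\mathcal F$ consist of the indicators of finite unions of rational intervals. Almost surely, $\mathsf{SD}=1$ and $\mathsf A=1/2$. For $g=0$, the other terms of (3) vanish as $m\to\infty$.

*Part 2.* Here $\mathsf A_0(\mathrm{id})=0$, and Massart's finite-class lemma gives $\mathsf A\le2\sqrt{\ln(2N)/M}\to0$. Also $\widehat{\mathsf W}\le1$, and $\widehat{\mathsf W}\to1$ in probability. This gives the asymptotics of $\mathsf B(\mathrm{id})$. It also gives a deterministic upper bound of the same size on $\mathsf B(\mathrm{id})$, and hence on $Q$.

For the lower bound we use the moderate deviation estimate

$$\Pr\Big(\Big|\sum_i\sigma_i\Big|>y\sqrt m\Big)=e^{-(1+o(1))y^2/2}\qquad(y\to\infty,\ y=o(\sqrt m)).$$

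At $y^2=2(1-\varepsilon)\ln(N/\eta)$, this probability eventually exceeds $2\eta/N$. The coordinates are independent, so $\Pr(\mathsf{SD}>y/\sqrt m)\ge1-e^{-2\eta}>\eta$.

Now apply the same estimate at $y^2=2(1-\varepsilon)\ln N$ to the independent signs $\sigma_if(x_i)$. It shows that the uncentralized empirical Rademacher average is at least $(1-o_P(1))\sqrt{2\ln N/m}$. Centralization changes this average by at most $\mathsf b(m)\,\mathsf{SD}$, which is of smaller order. For $\eta=N^{-1/4}$, (1) therefore gives

$$\mathsf B_{\rm CR}/Q\ge\frac{2+1/2}{\sqrt{5/4}}-o_P(1)=\sqrt5-o_P(1).$$

*Part 3.* A Donsker family is totally bounded in the standard-deviation pseudometric, and its empirical process is asymptotically equicontinuous in mean [21, Sect. 2.3]. So there is a fixed quantizer $g$ with $\limsup_n\sqrt n\,E_n\le\varepsilon/6$, where $E_n$ is the expected SD of $\{f-g(f):f\in\mathcal F_\pm\}$ on $n$ points.

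The pair differences are symmetric, so the triangle inequality gives $\mathbb E\mathsf A_0(g)\le E_n$. In the same way, $\mathbb E\mathsf A\to0$. The bounded families $\{h_f\}$ and $\{h_f^2\}$ are Glivenko–Cantelli, so $\widehat{\mathsf W}\to\mathsf W$ in mean. Hence

$$\limsup_m\sqrt m\,\mathbb E[\mathsf B(g)]\le\varepsilon/2+\sqrt{2\mathsf W(\ell+j_g)}.$$

The last root is $q_\eta+o(1)$ as $\eta\to0$.

Apply the central limit theorem to functions whose variance approaches $\mathsf W$. It gives $\liminf_m\sqrt mQ\ge\sqrt{\mathsf W}z_\eta$, where $z_\eta=\sqrt{2\ln(1/\eta)}-o(1)$ is the upper normal quantile. The claim on $\mathsf B_{\rm CR}$ follows from (1) and from $\hat{\mathsf R}\ge(\widehat{\mathsf W}/(2m))^{1/2}$ [7, Lemma 2]. ∎

### Proof of Corollary 1

Let $\delta_j=x_{\pi(2j-1)}-x_{\pi(2j)}$, $\Sigma_\pi=M^{-1}\sum_j\delta_j\delta_j^\top$ and $\xi=M^{-1}\sum_j\sigma_j\delta_j$. For $\|w\|_2\le1$ and $a>0$, completing the square gives

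$$2w\cdot\xi-a\,w^\top\Sigma_\pi w\le a\mu+\xi^\top(\Sigma_\pi+\mu I)^{-1}\xi/a.$$

We have $\mathbb E_{\boldsymbol\sigma}\xi\xi^\top=\Sigma_\pi/M$ and $\mathbb E_\pi\Sigma_\pi=\hat\Sigma$. The map $\Sigma\mapsto\mathrm{tr}\,\Sigma(\Sigma+\mu I)^{-1}$ is concave. Hence, for $g=0$,

$$\Lambda\le av+k/a,\qquad\text{where } v=\hat{\mathsf V}(w)+\mu,\quad k=d_\mu/M.$$

If $k=0$, use (2) with $a=0$ and $\Lambda=0$. Otherwise take $a=\min(1/(10r),\sqrt{k/v})$. Then

$$\Lambda\le2\sqrt{vk}+10rk,\qquad\hat{\mathsf V}(w)+44r\Lambda\le(\sqrt v+44r\sqrt k)^2.$$

Substitute these bounds in (2). The claim follows from $(1-8ar)^{-1}\le1+40ar$, $a\sqrt v\le\sqrt k$ and $2\sqrt{kL/M}\le k+L/M$. ∎
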